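# Inverse Modified Error Analysis of ODE-nets for Stiff Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an ODE-net learns from a system whose fast time scales are shorter than the data step $h$. We give a nonlinear answer, with constants independent of the stiffness, for systems with an attracting slow manifold. The outcome is governed by the zeros of the stability function of the Runge–Kutta template. A stiff Inverse Modified Differential Equation (IMDE) exists at each stable zero, and a network that fits the data must place its fast rates at the zeros. For a collocation template with $s$ stages, the slow manifold is learned with order exactly $s+1$ at a simple finite zero, while the reduced dynamics retain the classical order. Radau IIA templates attain the classical order in all components by using their zero at infinity. Unrolled fixed-point iteration reduces the order to two, even for arbitrarily large iteration numbers, whereas logarithmically many Newton iterations restore it. Finally, for every Runge–Kutta template there is a stiff system whose transient data cannot be fitted without an error in the learned dynamics that persists as $h\to0$.

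**Key words.** learning dynamics, ODE-nets, implicit schemes, stiffness, slow manifolds, order reduction

**MSC codes.** 34E15, 65L04, 65L06, 65L09

## 1. Introduction

An ODE-net identifies a vector field by fitting the steps of a numerical integrator to observed states. The fit targets the IMDE, whose numerical solution reproduces the data [16]. Zhu, Bertalan, Zhu, Tang and Kevrekidis [15] extended this analysis to unrolled implicit schemes. They showed that the learned field is accurate up to the loss and $O(h^p)$, and that further inner iterations bring the target closer to that of the exact implicit scheme.

These results require $h$ to be small compared with every time scale of the system. They therefore exclude stiff problems, which are the main reason for using implicit schemes. The authors of [15] leave open how the forward properties of implicit methods benefit learning.

We address this question for systems with an attracting slow manifold. The true fast rates are then almost invisible in the data, so we measure the learned slow manifold and the flow on it. There are four main findings.

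1. The learned fast rates, multiplied by $h$, lie near zeros of the stability function. If there is no real zero, including at infinity, an odd number of fast variables cannot be fitted (Theorem 3.2).
2. The errors obey sharp bounds that are uniform in the stiffness. The benefit of implicitness comes from stage order and stiff accuracy (Theorems 3.3 and 3.4).
3. Fixed-point unrolling destroys this benefit, and Newton unrolling retains it (Theorems 4.1 and 4.2).
4. No Runge–Kutta template learns the fast transients of all stiff systems consistently (Theorem 3.5).

### 1.1. Related works

For the linear test equation, Terakawa, Matsubara and Yaguchi [14] derived the relation $R(h\hat\lambda)=e^{h\lambda}$ between true and learned eigenvalues. Lu and Tsai [10] used it to explain spurious damping and growth. Theorem 3.2 is a nonlinear counterpart. Keller and Du [8] developed a stability theory for discovery with linear multistep methods. Training on stiff data is studied in [5, 9, 17]. We know of no earlier stiffness-uniform bound on the learned nonlinear dynamics.

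Our tools come from forward analysis. Order reduction was identified by Prothero and Robinson [12], and its theory for singular perturbations is due to Hairer, Lubich and Roche [6] and Nipp and Stoffer [11]. Lemma B.2 is in this tradition. It uses the multiplier form familiar from differential-algebraic equations [7] and Butcher's simplifying assumptions [2]. The function $W$ below is the one underlying weak stage order [1]. Theorem 3.5 is related to the fact that Runge–Kutta methods cannot conserve all cubic invariants [3].

## 2. Problem setup

Write $u=(x,y)\in\mathbb R^d\times\mathbb R^n$, and let $\phi_{t,g}$ be the flow of a field $g$. We call a function *bounded* if it and its derivatives up to order $k$ are bounded by $B$. The integer $k$ is sufficiently large, depending on the template and on $K$ in Theorem 3.1. Each construction below loses finitely many derivatives.

Constants depend on the template, the dimensions, $B$ and a time horizon $t_*$. They never depend on $h$ or on the stiffness.

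**Definition 2.1.** A field $g$ is *slow–fast with time scale $\kappa$* if, for $|\hat\gamma|\le1$,
$$
g=\kappa^{-1}N\hat\gamma+F,\qquad \hat\gamma(u)=y-\hat\eta(x),\tag{2.1}
$$
with $\hat\eta,N,F$ bounded. Its normal block is $S(x)=\hat\gamma'N$, evaluated at $(x,\hat\eta(x))$. It is *stable* if all eigenvalues of $S(x)$ have real part at most $-1/B$.

The fast motion may change $x$, so the fast fibres may be curved. A superscript $x$ denotes the $x$-component.

**Lemma 2.2 (Slow manifold).** *If $g$ is stable and $\kappa$ is small, one can change $\hat\eta$ by $\kappa$ times a bounded function so that (2.1) persists and the graph of $\hat\eta$ is invariant. Then, for $|\hat\gamma(u)|$ small,*
$$
|\hat\gamma(\phi_{t,g}u)|\le Ce^{-\lambda t/\kappa}|\hat\gamma(u)|,\qquad t\ge0,\tag{2.2}
$$
*with a constant $\lambda>0$.*

*Proof.* Setting $\hat\gamma=\kappa w$ gives
$$\dot x=N^xw+F^x,\qquad \kappa\dot w=\hat\gamma'Nw+\hat\gamma'F.$$
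We use Fenichel's theorem [4] in its uniformly bounded version [13]. It states that such a system, with a bounded and uniformly attracting critical graph, has for small $\kappa$ an invariant graph $w=w_\kappa(x)$, bounded uniformly in $\kappa$. Replace $\hat\eta$ by $\hat\eta+\kappa w_\kappa$ and $F$ by $F+Nw_\kappa$.

For (2.2), let $S^TH+HS=-I$. Along solutions, the derivative of $\hat\gamma^TH(x)\hat\gamma$ is at most $\kappa^{-1}(-1+C|\hat\gamma|+C\kappa)|\hat\gamma|^2$. ∎

We write $\hat v(x)$ for the reduced field on this slow manifold and $\chi_t$ for its flow.

**The data.** About the true field $f$ we assume two things.

- It has an invariant graph $\mathcal M=\{\gamma=0\}$, where $\gamma=y-\eta(x)$, with $\eta$ and the reduced field $v$ bounded.
- For $|\gamma(u)|\le\rho_0$, it satisfies $|\gamma(\phi_{h,f}u)|\le\vartheta|\gamma(u)|$.

Any number of fast scales is allowed. A stable slow–fast field with time scale $\varepsilon$ qualifies, with $\vartheta=Ce^{-\lambda h/\varepsilon}$.

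**The template.** Let $(A,b,c)$, with $c=A\mathbf 1$, be an $s$-stage Runge–Kutta method of order $p$ and step $h$. This includes compositions and fixed-point unrollings. Fix $1\le q\le p$ and $r\ge0$ such that
$$
\sum_ja_{ij}c_j^{l-1}=\frac{c_i^l}{l}\quad(1\le l\le q),\qquad
\sum_ib_ic_i^{l-1}a_{ij}=\frac{b_j(1-c_j^l)}{l}\quad(1\le l\le r).\tag{2.3}
$$
These are the conditions $C(q)$ and $D(r)$. With componentwise powers, put
$$
\mathbf d=\frac{Ac^q}{q!}-\frac{c^{q+1}}{(q+1)!},\qquad d_0=\frac{b^Tc^q}{q!}-\frac1{(q+1)!},
$$
$$
R(z)=1+zb^T(I-zA)^{-1}\mathbf 1,\qquad W(z)=d_0+zb^T(I-zA)^{-1}\mathbf d .
$$
The method is *stiffly accurate* if $b^T$ is the last row of $A$.

**The networks.** For $g$ as in (2.1), put $\zeta=\kappa/h$ and $Z=S/\zeta$. One step $\Phi$ of the template is
$$
V_i=u+\sum_ja_{ij}k_j,\qquad \zeta\Lambda_i=\hat\gamma(V_i),\qquad \Phi(u)=u+\sum_jb_jk_j,\tag{2.4}
$$
where $k_j=N(V_j)\Lambda_j+hF(V_j)$. We take the solution near $(V_i,\Lambda_i)=(u,0)$.

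Data are given on a tube $U_\rho=\{|\gamma|\le\rho\}$, where $\sqrt h\le\rho\le\rho_0$ and $\rho_0$ is a small constant. A network is *admissible* if it has the form (2.1) with
$$
0<\kappa\le h,\qquad \sup|\hat\eta-\eta|\le\rho/2,\qquad \|(\zeta I-A\otimes S)^{-1}\|\le B .
$$
The last condition says that the stage equations are well conditioned. For explicit templates it forces $\kappa\ge h/B$.

No special architecture is presupposed. If $hg$ is bounded near $\mathcal M$ and $g|_{\mathcal M}$ is bounded, Taylor's formula gives (2.1) with $\kappa=h$ and $\hat\eta=\eta$.

We measure the fit on real data by
$$
\mathcal L=\frac1h\sup_{\mathcal M}|\Phi-\phi_{h,f}|,\qquad
\mathcal E=\sup_{U_\rho}|\Phi-\phi_{h,f}|,\qquad
\delta=\vartheta+\rho+\mathcal E/\rho .
$$
Thus $\mathcal L$ is the loss on the slow manifold. Smallness of $\delta$ asks only for stiff data and a rough fit nearby.

## 3. Inverse Modified Error Analysis

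### 3.1. Inverse Modified Differential Equations of stiff systems

The expansion $f+hf_1+\cdots$ is of no use when $\varepsilon\ll h$. In its place we select a zero of $R$ and expand the slow manifold and the reduced field.

**Theorem 3.1 (A stiff IMDE exists at each stable zero).** *Let $f$ be a stable slow–fast field with small time scale, and let $K\ge1$. Choose one of the following.*

- *(a) A real $n\times n$ matrix $S_*$ with spectrum in $\operatorname{Re}z<0$, with $I-A\otimes S_*$ invertible and $R(S_*)=0$. Put $\zeta=1$.*
- *(b) If $A$ is invertible and $R(\infty)=0$, the matrix $S_*=-I$ and any sufficiently small $\zeta>0$.*

*For small $h$, and after enlarging $B$, there is a stable admissible field $f_h^K$ with $\kappa=\zeta h$ and normal block $S_*+O(h)$ such that*
$$
\mathcal L\le Ch^K,\qquad \delta\le C\big(\vartheta+\rho+\|R(S_*/\zeta)\|\big).
$$

Appendix A contains the construction.

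### 3.2. Main results

The next results concern every admissible network, however it was obtained. Their proofs are in Appendix B.

**Theorem 3.2 (The learned fast rates lie at zeros of $R$).** *Every admissible network satisfies $\sup_x\|R(Z(x))\|\le C\delta$.*

When $n$ is odd, $Z$ has a real eigenvalue. If $\inf_{z\in\mathbb R}|R(z)|>0$, then $\delta$ is bounded below, and stiff data cannot be fitted. This applies to classical RK4, to Heun's method and to the two-stage Gauss method.

For implicit Euler and three-stage Radau IIA, the only real zero is $\infty$. A fit with odd $n$ then forces $\kappa/h\to0$.

If $\kappa=h$ and all zeros of $R$ lie in the open left half-plane, a small $\delta$ makes the network stable. In that case the stability assumed below follows from the fit.

**Theorem 3.3 (Order of convergence, uniformly in the stiffness).** *There is $\delta_0>0$ such that the following holds for every stable admissible network with $\delta\le\delta_0$. Let $\hat\eta$ describe its slow manifold, and put*
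$$
\omega=\eta-\hat\eta,\qquad \|\omega\|=\sup|\omega|,\qquad m=\min\{p,\ q+r+1,\ 2q+1\}.
$$

*(i) We have $\|\omega\|\le C(h\mathcal L+h^{q+1})$. If the template is stiffly accurate, then $\|\omega\|\le C(h\mathcal L+\kappa h^q)$.*

*(ii) There is a map $P:\mathcal M\to\mathbb R^d$ with $|P(u)-x|\le C\|\omega\|$ such that*
$$
|P(\phi_{t,f}u)-\chi_t(P(u))|\le C(\mathcal L+h^m)\qquad(u\in\mathcal M,\ t\in h\mathbb N,\ t\le t_*).
$$

*(iii) For the same $u$ and $t$,*
$$|\phi_{t,g}u-\phi_{t,f}u|\le C(\mathcal L+h^m+\|\omega\|).$$

Learned trajectories therefore have order at least $\min(p,q+1)$. Collocation methods have $q=s$ and $m=p$, so their reduced dynamics are superconvergent. For Radau IIA and $\kappa\le h^{p-s}$, part (iii) gives the full bound $C(\mathcal L+h^p)$. Theorem 3.1(b) shows that such networks exist with $\mathcal L\le Ch^K$.

At a finite zero the order reduction is real.

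**Theorem 3.4 (The bias at a finite zero cannot be trained away).** *Suppose that $W(z)\ne0$ at every zero of $R$ at which $I-zA$ is invertible. Suppose that $|\gamma'(u)u^{(q+1)}|\ge a>0$ at some point of some solution $u(t)$ in $\mathcal M$. Then there is $c_0>0$, depending also on $a$, such that every stable admissible network with $\kappa\ge h/B$, $\delta\le c_0$ and $\mathcal L\le c_0h^q$ satisfies*
$$
c_0h^{q+1}\le\|\omega\|\le Ch^{q+1}.
$$
*For a collocation method with $q=s$, we have $W\ne0$ at every such zero that is simple.*

For $q=1$, the condition on the solution is $\eta''(v,v)\not\equiv0$. The table lists the resulting orders when a fit exists.

| Template | Order of the slow manifold | Order of the reduced flow, at least |
|---|---|---|
| Explicit Euler ($W=-1/2$) | $2$ | $1$ |
| Kutta's third-order method ($W=-z^2/24$) | $2$ | $3$ |
| Classical RK4 ($W=-z^3/96$) | $2$ | $3$ |
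| Gauss, $s$ stages | $s+1$ | $2s$ |
| Radau IIA, zero at infinity | error $O(\kappa h^s)$ | $2s-1$ |

Away from the slow manifold there is an obstruction common to all templates.

**Theorem 3.5 (No template learns all fast fibres).** *For an arbitrary $s$-stage template, consider*
$$
\dot x_j=jy^j/\varepsilon\quad(2\le j\le2s+1),\qquad \dot y=-y/\varepsilon .\tag{3.1}
$$
*For each $B$ and each sufficiently small $\rho$ there is $c_0>0$ with the following property. If $h\le c_0$ and $\varepsilon\le c_0h$, every stable admissible network satisfies*
$$
\mathcal L+\mathcal E+\sup_{U_\rho}|\phi_{1,g}-\phi_{1,f}|\ \ge\ c_0 .
$$

The error is measured at time $1$, long after the transient. A network that fits the data sends some initial points to the wrong place on the slow manifold.

## 4. Implementation of the implicit scheme

As in [15], start all stages at $u$, perform $L$ iterations on the stage equations, and then form the output. For nonstiff data, each fixed-point iteration gains one power of $h$. For stiff data this mechanism fails.

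**Theorem 4.1 (Fixed-point unrolling stays at order two).** *Let the underlying method satisfy $C(2)$ and have order at least two. Let $L\ge1$ satisfy $b^TA^{L+1}\mathbf 1\ne0$. The method unrolled with $L$ fixed-point iterations has, with $q=1$,*
$$
W(z)=-(b^TA^{L+1}\mathbf 1)\,z^L .
$$
*Consequently, if $\eta''(v,v)\not\equiv0$, every stable admissible network with $\delta\le c_0$ and $\mathcal L\le c_0h$ satisfies $c_0h^2\le\|\omega\|\le Ch^2$. The constants may depend on $L$.*

The number $b^TA^{L+1}\mathbf 1$ is a Taylor coefficient of $R$. It is nonzero for infinitely many $L$ unless $R$ is a polynomial. For the trapezoidal rule it is nonzero for every $L$.

There is also a parity effect. For the unrolled midpoint and trapezoidal rules,
$$
R_L(-2t)=\frac{1-t-2(-t)^{L+2}}{1+t}.
$$
For odd $L$ this is positive when $t\ge0$, and clearly $R_L(z)>0$ for $z\geq0$. By Theorem 3.2, an odd number of fast variables cannot then be fitted. Increasing $L$ by one can thus remove the possibility of a fit.

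**Theorem 4.2 (Newton unrolling restores the order).** *Compute the losses with $L\ge1$ Newton iterations. If $\kappa\ge h/B$, Theorems 3.2 and 3.3 hold with $\mathcal L$ replaced by $\mathcal L+h^{2^L-1}$. They hold for all $\kappa\le h$ if Newton's method is applied to (2.4) in the unknowns $(V,\Lambda)$, starting from $(u,0)$.*

Hence $\lceil\log_2(m+1)\rceil$ Newton iterations suffice. Both theorems are proved in Appendix B.5.

## 5. Examples

In both examples the zero-loss network is available in closed form. Here $\vartheta=e^{-h/\varepsilon}$.

### 5.1. A rotating slow manifold

Take $y\in\mathbb C\cong\mathbb R^2$ and
$$\dot x=1,\qquad \dot y=-(y-e^{ix})/\varepsilon+ie^{ix}.$$
Let $z_0$ be a simple zero of $R$ with $\operatorname{Re}z_0<0$ and $I-z_0A$ invertible. Solve $R(z)=\vartheta$ with $z=z_0+O(\vartheta)$, and consider
$$
\dot x=1,\qquad \dot y=\frac zh(y-\alpha e^{ix})+i\alpha e^{ix}.
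$$
Put $\beta(\xi)=b^T(I-zA)^{-1}(e^{c_j\xi})_j$. One step gives
$$y_1=\vartheta y+\alpha(ih-z)\beta(ih)e^{ix}.$$
The loss therefore vanishes identically when
$$
\alpha=\frac{e^{ih}-\vartheta}{(ih-z)\beta(ih)} .
$$

At $\vartheta=0$, the function $(\xi-z_0)\beta(\xi)-e^\xi$ is nonzero at $\xi=z_0$. It solves a linear constant-coefficient equation of order at most $2s+1$, so it vanishes at $0$ to order at most $2s$. Hence, for small $h$,
$$\|\omega\|=|\alpha-1|\ge c_0h^{2s}-C\vartheta .$$

A finite zero thus leaves an algebraic bias even in a template designed to make $W$ vanish there. Only implicit templates can have a zero at infinity, where stiff accuracy makes the bias arbitrarily small at fixed $h$.

### 5.2. Curved fast fibres

The system $\dot x=3y^3/\varepsilon$, $\dot y=-y/\varepsilon$ carries $(x,y)$ to $(x+y^3,0)$. The implicit midpoint rule reproduces its time-$h$ map exactly with the field
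$$
\dot x=\frac{8(1-\vartheta^3)}{(1+\vartheta)^3}\frac{y^3}{h},\qquad \dot y=-\frac{2(1-\vartheta)}{1+\vartheta}\frac yh .
$$
The flow of this field carries $(x,y)$ to
$$\left(x+\frac43\,\frac{1+\vartheta+\vartheta^2}{(1+\vartheta)^2}\,y^3,\ 0\right).$$
The coefficient of $y^3$ tends to $1$ in the nonstiff limit and to $4/3$ in the stiff limit.

## Summary

For stiff data, the zeros of the stability function determine which fast rates an ODE-net can learn. Stage order and stiff accuracy determine how well it learns the slow manifold. These advantages of implicit templates survive Newton unrolling and are lost under fixed-point unrolling. Curved fast fibres defeat every Runge–Kutta template.

The results concern uniform losses and smooth networks with a single fast scale. They do not say which zero an optimizer selects. Networks with several fast scales, and systems without a gap between slow and fast rates, remain to be treated.

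## Appendix A. Calculation of the IMDE

We prove Theorem 3.1 using Lemmas B.1 and B.2. Write $f=\varepsilon^{-1}N_0\gamma+F_0$ with $\mathcal M$ invariant. On $\mathcal M$ put
$$
Y=N_0(\gamma'N_0)^{-1},\qquad T=\begin{pmatrix}I\\ \eta'\end{pmatrix}.
$$
Since $\gamma'Y=I$ and $\gamma'T=0$, the matrix $(Y\ T)$ has a bounded inverse. Put $R_*=R(S_*/\zeta)$, and seek
$$
f_h^K=\kappa^{-1}Y(x)S_*(y-\eta_h(x))+(v_h,\eta_h'v_h),
$$
$$
\eta_h=\eta+\sum_{j=2}^Kh^j\eta_j,\qquad v_h=v+\sum_{j=1}^{K-1}h^jv_j .
$$
For small $h$ this field is stable and admissible.

Regard $\zeta$ as a fixed parameter. By (2.4) and the implicit function theorem, the residual $\Phi-\phi_{h,f}$ on $\mathcal M$ has bounded derivatives in $(x,h)$, uniformly in $\varepsilon$ and $\zeta$. With $\eta_h=\eta$ and $v_h=v$, it is $O(h^2)$.

Suppose the residual equals $h^j\varrho_j(x)+O(h^{j+1})$. Add $h^j\eta_j$ to $\eta_h$ and $h^{j-1}v_{j-1}$ to $v_h$. Linearizing (2.4) and using $\gamma'T=0$, we find that the multipliers change by
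$$-h^j(\zeta I-A\otimes S_*)^{-1}(\mathbf 1\otimes\eta_j)+O(h^{j+1}).$$
Hence $\Phi$ changes by
$$
h^j\big[Y(I-R_*)\eta_j+Tv_{j-1}\big]+O(h^{j+1}).
$$
As $R_*$ is zero or small, exactly one pair $(\eta_j,v_{j-1})$ cancels $\varrho_j$, and this pair is bounded. Induction gives $\mathcal L\le Ch^K$.

On the tube, the derivative of $x-Y^x(x)\gamma$ along the true flow is $O(1+|\gamma|^2/\varepsilon)$. By (2.2), it changes by $O(h+\rho^2)$ in time $h$. Together with $|\gamma(\phi_{h,f}u)|\le\vartheta\rho$, this yields
$$
\phi_{h,f}u=u-Y\gamma(u)+O(h+\rho^2+\vartheta\rho).
$$
Lemma B.1 gives $\Phi(u)=u+Y(R_*-I)\gamma(u)+O(h+\rho^2)$. Since $h\le\rho^2$, the bound on $\delta$ follows. ∎

## Appendix B. Proofs

### B.1. One-step estimates

**Lemma B.1 (One step near the graph).** *Let $g$ be admissible, and let $h$ and $\sigma=|\hat\gamma(u)|$ be small. System (2.4) has a unique solution in a ball of fixed radius about $(u,0)$, at distance $O(\sigma+h)$ from it. With coefficients evaluated at $(x,\hat\eta(x))$,*
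$$
\Phi(u)=u+N(b^T\otimes I)(\zeta I-A\otimes S)^{-1}(\mathbf 1\otimes\hat\gamma(u))+O(h+\sigma^2),
$$
$$
\hat\gamma(\Phi u)=R(Z)\hat\gamma(u)+O(h+\sigma^2).\tag{B.1}
$$

*Proof.* The Jacobian of (2.4) at $(u,0)$ is
$$
\begin{pmatrix}I&-A\otimes N\\-I\otimes\hat\gamma'&\zeta I\end{pmatrix}+O(\sigma+h).
$$
The Schur complement of the displayed matrix is $\zeta I-A\otimes S$, so the Jacobian has a bounded inverse. The second derivatives are bounded, and the residual is $O(\sigma+h)$.

The contraction principle gives the solution. It also shows that any nearby approximate solution has error at most $C$ times its residual. Linearization gives
$$(\zeta I-A\otimes S)\Lambda=\mathbf 1\otimes\hat\gamma(u)+O(h+\sigma^2),$$
from which both formulas follow. ∎

**Lemma B.2 (Normal and tangential errors).** *Suppose in addition that $g$ is stable and its graph is invariant. There is a bounded matrix $Q(x)$ with the following property. Put*
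$$P(u)=x+Q(x)\hat\gamma(u),\qquad \tau=\sigma+h^{q+1},$$
*and let $\hat u(t)$ be the solution on the graph with $x$-component $\chi_t(P(u))$. Then $\Lambda_i=O(\tau)$, $\Phi u-\hat u(h)=O(\tau)$, and*
$$
\hat\gamma(\Phi u)=R(Z)\hat\gamma(u)+h^{q+1}W(Z)\hat\gamma'\hat u^{(q+1)}(0)+O(\tau^2+h\tau),\tag{B.2}
$$
$$
P(\Phi u)-\chi_h(P(u))=O(h^{p+1}+h^{r+1}\tau+\tau^2).\tag{B.3}
$$
*Here $Z$ and $\hat\gamma'$ are evaluated at $\hat u(0)$.*

*Proof.* **Step 1: the slow adjoint.** In the coordinates $(x,\hat\gamma)$, the variational equation along a solution on the graph is
$$
\dot\xi=\hat v'\xi+(\kappa^{-1}N^x+H_1)w,\qquad \dot w=(\kappa^{-1}S+H_2)w,
$$
with bounded $H_1(x)$ and $H_2(x)$. Thus
$$
\frac{d}{dt}(\xi+Qw)-\hat v'(\xi+Qw)=\big[\kappa^{-1}(N^x+QS)+\mathcal DQ\big]w,
$$
where $\mathcal DQ=H_1+QH_2+Q'\hat v-\hat v'Q$.

Define $Q_0=-N^xS^{-1}$ and $Q_{j+1}=-(N^x+\kappa\mathcal DQ_j)S^{-1}$. Inductively, $Q_j-Q_{j-1}=O(\kappa^j)$ together with its derivatives. For $Q=Q_p$, the bracket equals $\mathcal DQ_p-\mathcal DQ_{p-1}=O(\kappa^p)$. Moreover $N^x+QS=O(\kappa)$.

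Let $\Psi(t)$ be the derivative of $\chi_{h-t}\circ P$ at $\hat u(t)$. It has bounded time derivatives, and
$$
\dot\Psi+\Psi g'(\hat u)=O(h^p),\qquad \Psi N(\hat u)=O(\kappa).\tag{B.4}
$$

**Step 2: stage errors.** A subscript $i$ on $\hat u$ or $\Psi$ denotes evaluation at time $c_ih$. Put
$$e_0=u-\hat u(0),\quad e_1=\Phi u-\hat u(h),\quad E_i=V_i-\hat u_i,\quad G_i=k_i-h\dot{\hat u}_i .$$
Then $e_0=O(\sigma)$, and
$$
E_i=e_0+\sum_ja_{ij}G_j+\Delta_i,\qquad e_1=e_0+\sum_jb_jG_j+\Delta_0,\tag{B.5}
$$
with the quadrature defects
$$
\Delta_i=\hat u(0)+h\sum_ja_{ij}\dot{\hat u}_j-\hat u_i,\qquad
\Delta_0=\hat u(0)+h\sum_jb_j\dot{\hat u}_j-\hat u(h).
$$
By $C(q)$ and $q\le p$, these equal $h^{q+1}\hat u^{(q+1)}(0)$ times $\mathbf d_i$ and $d_0$ respectively, up to $O(h^{q+2})$. Also $\Delta_0=O(h^{p+1})$.

The point $(\hat u_i,0)_i$ has residual $O(\tau)$ in (2.4). Hence $E_i$, $\Lambda_i$, $G_i$ and $e_1$ are $O(\tau)$.

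Freeze $N$ and $\hat\gamma'$ at $\hat u(0)$. Up to $O(\tau^2+h\tau)$ we have $G_i=N\Lambda_i$ and $\zeta\Lambda_i=\hat\gamma'E_i$. With the same accuracy, (B.5) gives
$$
(\zeta I-A\otimes S)\Lambda=\mathbf 1\otimes\hat\gamma(u)+(\hat\gamma'\Delta_i)_i,\qquad
\hat\gamma(\Phi u)=\hat\gamma(u)+S\sum_jb_j\Lambda_j+\hat\gamma'\Delta_0 .
$$
This proves (B.2).

**Step 3: the tangential error.** Now evaluate the coefficients at $\hat u_i$. We have
$$G_i=N\Lambda_i+hF'E_i+O(\tau^2),\qquad \hat\gamma'E_i=\zeta\Lambda_i+O(\tau^2).$$
Therefore
$$G_i=hg'E_i+N\,O(\tau^2/\zeta)+O(\tau^2).$$
Since $\kappa=\zeta h$, (B.4) removes the factor $1/\zeta$ and yields
$$
\Psi_iG_i=-h\dot\Psi_iE_i+O(\tau^2+h^{p+1}).
$$
Combining this with (B.5), we obtain
$$
\begin{aligned}
\Psi(h)e_1-\Psi(0)e_0={}&\Big[\Psi(h)-\Psi(0)-h\sum_ib_i\dot\Psi_i\Big]e_0-h\sum_ib_i\dot\Psi_i\Delta_i\\
&+\sum_j\Big[b_j(\Psi(h)-\Psi_j)-h\sum_ib_ia_{ij}\dot\Psi_i\Big]G_j+O(\tau^2+h^{p+1}).
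\end{aligned}
$$
The first bracket is $O(h^{p+1})$ by the quadrature conditions. The second bracket is $O(h^{r+1})$ by $D(r)$.

The Taylor terms of order $h^{\alpha+\beta}$ in $h\sum_i b_i\dot\Psi_i\Delta_i$, with $\alpha,\beta\ge1$, contain the factor
$$
\sum_ib_ic_i^{\alpha-1}\Big(\sum_ja_{ij}c_j^{\beta-1}-\frac{c_i^\beta}{\beta}\Big).
$$
This factor vanishes for $\alpha+\beta\le p$ by the order conditions, so the sum is $O(h^{p+1})$.

Finally, $P(u)=P(\hat u(0))$ gives $\Psi(0)e_0=O(\sigma^2)$. The left side of (B.3) equals $\Psi(h)e_1+O(\tau^2)$. This proves (B.3). ∎

### B.2. Proofs of Theorems 3.2 and 3.3

For $u\in U_\rho$ we have
$$|\gamma(\Phi u)|\le\vartheta\rho+C\mathcal E\le C\rho\delta .$$
If $u$ lies on the graph of $\hat\eta$, then $\Phi u=u+O(h)$. Hence $\sup|\hat\eta-\eta|\le C\rho\delta$.

Next take $u=(x,\hat\eta(x)+w)$ with $|w|=\rho/2$. Then $|\hat\gamma(\Phi u)|\le C\rho\delta$, and (B.1) gives $|R(Z)w|\le C\rho\delta$. This proves Theorem 3.2.

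Now apply Lemma 2.2. It changes $\hat\eta$, $S$ and $R(Z)$ by $O(h)$, so the preceding bounds persist.

For $u\in\mathcal M$ we have $\hat\gamma(u)=\omega(x)$. Let $x_+$ be the $x$-component of $\phi_{h,f}u$. Then
$$
\omega(x_+)=\hat\gamma(\Phi u)+O(h\mathcal L).\tag{B.6}
$$
The map $x\mapsto x_+$ is onto. By (B.2),
$$
\|\omega\|\le C(\delta+h+\|\omega\|)\|\omega\|+C(h^{q+1}+h\mathcal L).
$$
For small $\delta_0$ the first term can be absorbed. This gives the first bound in (i).

For a stiffly accurate method, $\hat\gamma(\Phi u)=\zeta\Lambda_s=O(\zeta\tau)$. Inserting the first bound into (B.6) gives the second.

On $\mathcal M$ we now have $\tau\le C(h^{q+1}+h\mathcal L)$, and $h\mathcal L\le\mathcal E\le1$. Thus (B.3) implies
$$
|P(\phi_{h,f}u)-\chi_h(P(u))|\le Ch(\mathcal L+h^m).\tag{B.7}
$$
Since $\chi_h$ has Lipschitz constant $1+Ch$, iteration proves (ii). Expanding both flows in (B.7) to first order also gives
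$$
\sup|\hat v-v|\le C(h+\mathcal L).\tag{B.8}
$$

Along the learned solution starting at $u\in\mathcal M$, (2.2) gives $|\hat\gamma|\le C\|\omega\|e^{-\lambda t/\kappa}$. Also $\dot x=\hat v(x)+O(|\hat\gamma|/\kappa)$. By Gronwall's inequality, this solution stays within $C\|\omega\|$ of the slow solution starting over $P(u)$. Together with (ii), this proves (iii). ∎

### B.3. Proof of Theorem 3.4

The upper bound is Theorem 3.3(i). From (B.2) and (B.6),
$$
\omega(x_+)=h^{q+1}W(Z)\hat\gamma'\hat u^{(q+1)}(0)+O(h\mathcal L+\delta h^{q+1}).\tag{B.9}
$$
Because $\kappa\ge h/B$, the matrices $Z$ and $(I-A\otimes Z)^{-1}$ are bounded. The eigenvalues of $Z$ therefore lie in a compact set on which $I-zA$ is invertible.

By Theorem 3.2, $|R|\le C\delta$ at these eigenvalues. For small $\delta$, it follows that $|W|$ is bounded below there. Hence $W(Z)$ has a bounded inverse.

The functions $\hat\eta-\eta$ and $\hat v-v$ have bounded derivatives and size $O(h)$, by (i) and (B.8). By interpolation they tend to zero in $C^{q+1}$ as $h\to0$. So $|\hat\gamma'\hat u^{(q+1)}(0)|\ge a/2$ at some point, and (B.9) gives the lower bound.

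For a collocation method, put
$$\pi(t)=\prod_i(t-c_i),\qquad \Omega(t,z)=\sum_{j\ge0}\pi^{(j)}(t)z^{-j-1}.$$
Then
$$
(\partial_t-z)\Omega=-\pi,\qquad(\partial_t-z)(\partial_z\Omega-t\Omega)=t\pi .
$$
The first identity gives $R(z)=\Omega(1,z)/\Omega(0,z)$. Here $\Omega(0,z)\ne0$ whenever $z\ne0$ and $I-zA$ is invertible.

Apply collocation with step $1$ to $\dot y=z(y-t^{s+1})+(s+1)t^s$, $y(0)=0$. Its polynomial error $e(t)$ satisfies $e(1)=(s+1)!\,W(z)$. Moreover $\dot e-ze=(zt+\alpha)\pi$ for a constant $\alpha$. Consequently
$$e=z(\partial_z\Omega-t\Omega)-\alpha\Omega .$$
At a zero $z_0$ of $R$, this gives
$$
(s+1)!\,W(z_0)=z_0R'(z_0)\Omega(0,z_0),
$$
which is nonzero if the zero is simple. ∎

### B.4. Proof of Theorem 3.5

Suppose the assertion fails. There is then a sequence of stable admissible networks with $h\to0$ and $\varepsilon/h\to0$, along which all three terms tend to zero.

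For $\rho$ small, Theorem 3.3 and (B.8) give $\hat\eta\to0$ and $\hat v\to0$ uniformly. Pass to a subsequence with $\zeta\to\zeta_*$ and $N\to N_*$, locally with all the derivatives needed. The steps $\Phi$ converge to the map $\Phi_*$ defined by (2.4) with $h=0$, $\hat\gamma=y$, $N=N_*$ and $\zeta=\zeta_*$.

The functions $x_j+y^j$ are first integrals of (3.1). Hence
$$
\Phi_*(x,y)=\big((x_j+y^j)_j,\,0\big).\tag{B.10}
$$

Expand in $y$, writing $\Lambda_i=\lambda_iy+O(y^2)$. The $y$-component of (B.10) gives $1+S\sum_ib_i\lambda_i=0$, so $\sum_ib_i\lambda_i\ne0$. The $x$-component then gives $N_*^x(x,0)=0$ for all $x$.

If $\zeta_*=0$, all stages lie in $\{y=0\}$. Then $\Phi_*$ leaves $x$ unchanged, contrary to (B.10). Thus $\zeta_*>0$, and $\Phi_*$ is one step of size $1$ for the field $g_*=\zeta_*^{-1}N_*y$.

The normal eigenvalue $z$ of $g_*$ is a negative zero of $R$. It is independent of $x$, by continuity. Put
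$$
\varkappa=(I-zA)^{-1}\mathbf 1,\qquad \mu_l=\sum_ib_i\varkappa_i^l .
$$
Then $\mu_1=(R(z)-1)/z=-1/z$.

The identities $\mu_l=-1/(lz)$ cannot hold for all $1\le l\le2s+1$. Indeed, the Hankel matrix $(\mu_{\alpha+\beta+1})_{0\le\alpha,\beta\le s}$ has rank at most $s$, whereas the Hilbert matrix is nonsingular. Let $j\in\{2,\dots,2s+1\}$ be the first index at which the identity fails.

The stage values of $\Phi_*$ are $(x+O(y^2),\ \varkappa_iy+O(y^2))$. Suppose the $x_j$-component of $g_*$ is $\alpha_l(x)y^l+O(y^{l+1})$. Then that of $\Phi_*$ is
$$x_j+\alpha_l(x)\mu_ly^l+O(y^{l+1}).$$
For $l<j$ we have $\mu_l\ne0$, so (B.10) forces $\alpha_l=0$ inductively. At $l=j$ it forces $\alpha_j\mu_j=1$.

Along the flow of $g_*$ we have $y(t)=e^{zt}y\,(1+O(y))$ and $x(t)=x+O(y^2)$. Therefore
$$
x_j(\infty)=x_j-\frac{y^j}{jz\mu_j}+O(y^{j+1}).\tag{B.11}
$$
By the choice of $j$, this differs from $x_j+y^j$ for small $y\ne0$.

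It remains to compare the flows at time $1$. For fixed $t_1$, the learned flow at time $t_1h$ converges to the flow of $g_*$ at time $t_1$. By (2.2), its subsequent displacement in $x$ up to time $1$ is at most $\sup|\hat v|+Ce^{-\lambda t_1}$.

Pass to the limit along the sequence, and then let $t_1\to\infty$. The $x_j$-component of $\phi_{1,g}(x,y)$ tends to (B.11), while that of $\phi_{1,f}(x,y)$ tends to $x_j+y^j$. This contradicts the choice of the sequence. ∎

### B.5. Proofs of Theorems 4.1 and 4.2

The fixed-point unrolling is an explicit method whose stages form levels $0,\dots,L$. Level $0$ has nodes $0$, and all later levels have nodes $c$.

With $q=1$, its defect vector $\mathbf d$ vanishes on level $0$. It equals $-c^2/2$ on level $1$, and it vanishes on later levels by $C(2)$. Also $d_0=0$. Hence
$$
W(z)=-z^Lb^TA^{L-1}c^2/2=-z^Lb^TA^{L+1}\mathbf 1 .
$$
The stability function equals $1$ at $z=0$, so $W$ is nonzero at all its zeros. Admissibility gives $\kappa\ge h/B$, and Theorem 3.4 proves Theorem 4.1.

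For Newton's method on (2.4), the proof of Lemma B.1 provides a bounded inverse Jacobian and bounded second derivatives. The same holds for the usual stage equations when $\kappa\ge h/B$. In that case $hg$ is bounded, and
$$
(I-\zeta^{-1}A\otimes N\hat\gamma')^{-1}=I+(A\otimes N)(\zeta I-A\otimes S)^{-1}(I\otimes\hat\gamma').
$$
The initial error is $O(\sigma+h)$. By quadratic convergence, the unrolled step differs from $\Phi$ by $O((\sigma+h)^{2^L})$.

On the tube this adds $O(\rho^2)$ to $\mathcal E$, which changes $\delta$ by at most a constant factor. On $\mathcal M$, the loss $\mathcal L_{\rm ex}$ of the exact scheme satisfies
$$
h\mathcal L_{\rm ex}\le h\mathcal L+C(\|\omega\|+h)^{2^L}.
$$
Apply Theorem 3.3(i) to the exact scheme and absorb the power of the small quantity $\|\omega\|$. This gives $\|\omega\|\le C(h+h\mathcal L)$. Therefore $\mathcal L_{\rm ex}\le C(\mathcal L+h^{2^L-1})$, which proves Theorem 4.2. ∎
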